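\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\poly}{\operatorname{poly}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{ResNet with one-neuron hidden layers is an Optimal Approximator,\\ except in dimension one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Jegelka proved that ReLU ResNets with state space $\R^d$ and one neuron per block approximate every function in $L^1(\R^d)$. We determine how fast this architecture converges in $L^p$, $p<\infty$, on H\"older, Sobolev and Besov balls of any smoothness $s$. For $d\ge2$, with $N$ blocks whose weights are multiples of $2^{-b}$ in $[-2,2]$, the error has exact order $(N\min\{b,N\})^{-s/d}$. With arbitrary real weights it has exact order $N^{-2s/d}$. Dimension one follows a different law: the error is $N^{-\alpha(s)+o(1)}$, where $\alpha(s)$ is successively $3s/2$, $2s/(1+s)$, $s$ and $2$, with transitions at $s=1/3$, $1$ and $2$.
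\end{abstract}

\section{Introduction}
Identity connections have made it practical to build networks that are very deep and have few neurons in each residual branch \cite{he}. Lin and Jegelka \cite{lj} studied the extreme case of this design, in which the state has the dimension $d$ of the input and each block has a single ReLU neuron. They showed that such networks approximate every integrable function. Their construction visits the cells of a grid one by one, so it needs about $\epsilon^{-d}$ blocks to approximate a Lipschitz function on a cube within $\epsilon$. They asked whether the exponent can be lowered, and whether more smoothness helps.

For networks with room to spare, these questions are well understood. Fully connected ReLU networks of depth $N$ and large enough constant width reach the error $N^{-2s/d}$ on functions of smoothness $s$, and this is optimal. The result is due to Yarotsky for $s\le1$ \cite{yar}; see \cite{yz} for higher smoothness, Siegel \cite{siegel} for Sobolev and Besov balls, and Nagler \cite{nagler} for H\"older balls with bounded weights. Weights of finite precision are studied in \cite{yz,bek}, and Ou, Schenkel and B\"olcskei \cite{osb} trade precision for depth for univariate Lipschitz functions. At width $d+1$, Hernandez and Zuazua \cite{hz} obtain the rate $N^{-1/d}$ on $W^{1,p}$, and a lower bound $(N\log N)^{-1/d}$ when each weight has polynomially many possible values. All these constructions keep intermediate results in spare coordinates. The network of Lin and Jegelka has none, which raises the question:

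\medskip
\textit{How much approximation speed is lost with one neuron per block and no spare coordinate?}
\medskip

The closest earlier result for ResNets is that of Liu, Liang and Chen \cite{llc}. They approximate Lipschitz functions with $O(\epsilon^{-d/2})$ weights, but they enlarge the state and use several neurons per block. Zhou, Zhou and Yang \cite{zzy} keep one neuron per block and find the least state dimension for $L^p$ approximation of vector-valued maps. Their theorem concerns density.

\textbf{Contributions.} We answer the question for the unmodified architecture of \cite{lj}. For $d\ge2$ only a constant factor is lost, at every smoothness and every precision of the weights. For $d=1$ a power of $N$ is lost at every smoothness, and we find that power.

Throughout, a ResNet with $N$ blocks is a function
\[
R=\mathcal L\circ(\mathrm{Id}+\mathcal T_N)\circ\cdots\circ(\mathrm{Id}+\mathcal T_1),\qquad \mathcal T_i(x)=V_i[U_ix+u_i]_+,
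\]
where $U_i\in\R^{1\times d}$, $V_i\in\R^{d\times1}$, $u_i\in\R$, $[y]_+=\max\{y,0\}$, and $\mathcal L:\R^d\to\R$ is linear. Its \emph{weights} are all the entries of $U_i,V_i,u_i$ and $\mathcal L$. For an integer $b\ge1$ we put $\W_b=2^{-b}\Z\cap[-2,2]$, and we put $\W_\infty=\R$. Thus $\W_1$ has nine elements.

\section{A motivating example}
Consider $f(x)=\|x\|_2^2$ on $Q=[0,1)^d$. On a bounded domain, fully connected ReLU networks of width $d\ge2$ are dense in $L^p$ \cite{kmp}, so density does not distinguish them from ResNets. The speed of convergence does.

\begin{prop}\label{prop:fc}
Every fully connected ReLU network $F$ with $N$ hidden layers of width at most $d$ satisfies
\[
\int_Q\big|\|x\|_2^2-F(x)\big|\,dx\ \ge\ \frac1{16d(dN+1)^2}.
\]
\end{prop}

The proof is in Appendix~\ref{app:fc}. For $d=1$, the one-neuron ResNet meets the same barrier $N^{-2}$ (Appendix~\ref{app:smooth}). For $d\ge2$, it approximates $f$ within $C\exp(-N^c)$ for some $c>0$, with weights in $\W_1$. This follows from Proposition~\ref{prop:read}, since squares can be computed by circuits of polynomial size. The identity connection therefore gives a large gain, but only when there is a second input coordinate.

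\section{Optimal approximation theorem}
Fix
\[
1\le p<\infty,\qquad 1\le q\le\infty,\qquad s>\max\{0,\ d/q-d/p\}.
\]
Let $\omega_r(f,t)_q=\sup_{\|h\|_2\le t}\|\Delta_h^rf\|_q$ be the $r$-th modulus of smoothness on $Q$. With $r=\lfloor s\rfloor+1$, put
\[
\B=\{f:\ \|f\|_{L^q(Q)}\le1,\ \ \omega_r(f,t)_q\le t^s\text{ for all }t>0\}.
\]
This is the unit ball of the Besov space $B^s_{q,\infty}$, and the condition on $s$ says that it is precompact in $L^p$. It contains a fixed multiple of the unit balls of $C^s$, $W^{s,q}$ and all $B^s_{q,q'}$. We extend functions on $Q$ by zero and, as in \cite{lj}, measure the error on the whole space:
\[
E_{N,b}(f)=\inf_R\|f-R\|_{L^p(\R^d)},\qquad \E(N,b)=\sup_{f\in\B}E_{N,b}(f).
\]
The infimum is over ResNets with at most $N$ blocks and weights in $\W_b$. Constants may depend on $d,s,p,q,r$, but never on $N$, $b$ or $f$.

\begin{thm}[\textbf{Approximation rates of one-neuron ResNet}]\label{thm:main}\leavevmode
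\begin{enumerate}
\item[(i)] If $d\ge2$, then for all $N\ge1$ and $b\in\{1,2,\dots,\infty\}$,
\[
\E(N,b)\asymp\big(N\min\{b,N\}\big)^{-s/d}.
\]
\item[(ii)] If $d=1$, then $\E(N,\infty)=N^{-\alpha(s)+o(1)}$ as $N\to\infty$, where
\[
\alpha(s)=\begin{cases}3s/2,&0<s\le1/3,\\ 2s/(1+s),&1/3\le s\le1,\\ s,&1\le s\le2,\\ 2,&s\ge2.\end{cases}
\]
If $s\ge1$ and $s\ne2$, then in fact $\E(N,\infty)\asymp N^{-\alpha(s)}$.
\end{enumerate}
The lower bounds hold even if the error is measured only in $L^1(Q)$.
\end{thm}

Part (i) also gives a bound for each individual function.

\begin{cor}\label{cor}
Let $d\ge2$, let $r\ge1$ be any integer, and put $t=(N\min\{b,N\})^{-1/d}$. Every $f$ with $\|f\|_{L^p(Q)}\le1$ satisfies
\[
E_{N,b}(f)\le C\big(\omega_r(f,t)_p+t^r\big).
\]
Moreover, every $f\in L^p(\R^d)$ is an $L^p$ limit of one-neuron ResNets with weights in $\W_1$.
\end{cor}

\paragraph{Outline of the proof.} Two reflections of the line can slide one interval over another. With this operation, a single coordinate that holds an integer can run any Boolean circuit. It can also read a table of $n$ bits in $O(\sqrt n+n/b)$ blocks without losing its other contents (Appendix~\ref{app:warm}). We show that every $f\in\B$ is approximated within $O(n^{-s/d})$ by a small circuit whose tables together cost as much as one table of $O(n)$ bits. What remains is to turn the real input into an integer, and here the dimension matters.

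\paragraph{Sketch of the proof when $d=1$.} All kinks created by one block have the same value in every later layer. So the graph of $R$ may have exponentially many kinks, but they lie at only $N$ heights. For monotone targets this makes the network no better than a linear spline with $O(N)$ free knots, which explains the range $s\ge1$.

For rough targets the network does better than splines. We place $N$ intervals at very different scales, so that one block can cut about $\sqrt N$ of them at once. Up to logarithms, this realizes a function with $n$ equal steps and $W$ values in $n^{2/3}+\sqrt{nW}$ blocks. A count of linear pieces shows that both terms are necessary. Taking $W\approx n^s$ gives the first two exponents (Appendix~\ref{app:one}).

\paragraph{Extension to higher dimensions.} With two coordinates, one shear copies the leading digit of a coordinate into the other, and a second shear uses the copy to erase the original. After $M$ repetitions the first coordinate can be discarded. In this way $M$ digits of every input coordinate are gathered into one integer by $\poly(M)$ blocks (Appendix~\ref{app:high}).

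\paragraph{Number of neurons/layers.} For $d\ge2$, accuracy $\epsilon$ on $\B$ takes $\Theta(\epsilon^{-d/(2s)}+\epsilon^{-d/s}/b)$ neurons. For Lipschitz functions, the count $\epsilon^{-d}$ of \cite{lj} is thus already reached with nine weight values, and it falls to $\epsilon^{-d/2}$ as the precision grows.

\section{Discussion and concluding remarks}
\paragraph{ResNet vs other architectures.} The lower bound in part (i) uses only the number of weights, the number of values per weight, and the number of arithmetic operations. Hence for $d\ge2$ no fixed ReLU architecture with $O(N)$ weights of the same precision has a better rate. For $b\asymp\log N$ and $s=1$, our rate has the order of the lower bound in \cite{hz}. For $d=1$ we have $\alpha(s)<2s$ for all $s$, so enlarging the state improves the exponent.

\paragraph{Origin of the tools.} Computing with the digits of real numbers, and moving digits by the baker's map, go back to \cite{moore,ss}. Encoding a grid cell by one scalar is used in \cite{lj,park}. Our table lookup adapts bit extraction \cite{bmm,yar,vys} to one coordinate and bounded weights. The multiscale quantization follows \cite{siegel}, and the sparse arrays are stored by hashing, as in \cite{fks,pagh}. The lower bound for $d\ge2$ is the usual counting and VC argument; see \cite{yar,siegel}. Proposition~\ref{prop:fc} quantifies a convexity argument of \cite{hs}.

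\paragraph{What remains open.} For $d=1$ we have not determined the factor $N^{o(1)}$ when $s<1$ or $s=2$, nor the effect of bounded weights. Our construction for $s<1$ uses extremely large ones. We do not treat $p=\infty$ or the endpoint $s=d/q-d/p$. Finally, the theorem concerns the existence of networks and makes no claim about training.

\appendix
\section{Notation and basic operations}
We write $\poly(h)$ for a bound $Ch^C$, take logarithms to base two, and put $\D_h=2^{-h}\Z\cap[-2^h,2^h]$. A \emph{scalar net} is a composition of blocks on $\R$. It can be run on one coordinate of $\R^d$ while the others stay fixed. Whenever a construction below is stated for $\W_b$, the precision $b$ is finite.

\begin{lem}[Basic operations]\label{lem:basic}
Let $t\in\D_h$, $v\in\W_1$, and let $k$ be an integer with $|k|\le h$. Each of the following takes $\poly(h)$ blocks with weights in $\W_1$:
\begin{gather*}
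x_i\leftarrow2^kx_i,\qquad x_i\leftarrow x_i+t,\qquad x_i\leftarrow x_i+v[\pm(x_i-t)]_+,\\
x_j\leftarrow x_j\pm2^k[\pm(x_i-t)]_+\quad(j\ne i).
\end{gather*}
The third operation includes clipping at $t$, and reflecting either side of $t$ onto the other.
\end{lem}
\begin{proof}
The blocks $y+[y]_+$ and $y-[-y]_+$ together double $y$. The blocks $y-\frac12[y]_+$ and $y+\frac12[-y]_+$ halve it. A block with $U=0$ adds $\pm1$. Conjugating it by a scaling adds $\pm2^a$, and $t$ is a sum of $O(h)$ such numbers. The last two operations are single blocks conjugated by shifts and scalings of $x_i$.
\end{proof}

\begin{lem}[Switch]\label{lem:switch}
Let $0<t\in\D_h$, and let $c\in[0,2^h]$ be a multiple of $2^{-\max\{b,h\}}$. There is a scalar net $S_{t,c}$ with $\poly(h)$ blocks and weights in $\W_b$ such that
\[
S_{t,c}(y)=y\ \text{ on }[0,t-2^{-h}],\qquad S_{t,c}(y)=y-t+c\ \text{ on }[t,\infty).
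\]
\end{lem}
\begin{proof}
Put $a=t-2^{-h}$ and $K=2^{h+1}$. For $e\ge0$, let $P_e$ be the map $y+[y-a]_+$ followed by $y-\frac12[y-a-2e]_+$. It fixes $(-\infty,a]$ and adds $e$ on $[a+e,\infty)$. Apply $P_e$ for $e=2^{-h},2^{1-h},\dots,2^h$, and then $P_c$. A point $y\ge t$ goes to $a+K+w$, where $w=y-t+c\ge0$. Reflecting the points above $a$ sends it to $a-K-w$. Reflecting the points below $(a-K)/2<0$ then sends it to $w$. The interval $[0,a]$ never moves.

All breakpoints lie in $\D_{h+2}$, so Lemma~\ref{lem:basic} applies, except possibly for $a+2c$ when $b>h$. For that one, conjugate by the shift $a+\lfloor2c\rfloor$ and use the fractional part of $2c$, which lies in $\W_b$, in the bias.
\end{proof}

A \emph{move of order $m$} is a map defined on $m$ disjoint compact intervals and affine on each of them.

\begin{lem}[Moves]\label{lem:move}
With real weights, a move of order $m$ is realized by $4m+1$ blocks.
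\end{lem}
\begin{proof}
Let $\alpha\le\beta<\gamma$ and let $A$ be affine. We claim that four blocks can fix $[\alpha,\beta]$ and act as $A$ on $[\gamma,\infty)$. If $A$ is nondecreasing and $A(\gamma)>\beta$, two blocks suffice: change the slope beyond $\beta$ so that $\gamma$ goes to $A(\gamma)$, and then change it beyond $A(\gamma)$. If $A$ is nonincreasing, realize $2t-A$ with $t>\max\{\beta,A(\gamma)\}$ and reflect the points above $t$. For any other $A$, realize the decreasing map $2t-A$ with $t<\min\{\alpha,A(\gamma)\}$ and reflect the points below $t$.

Now let the values of the move lie in $[-K,K]$. Shift all the intervals beyond $K$. Apply the claim to them from right to left, with $[\alpha,\beta]$ the convex hull of $[-K,K]$ and the intervals still waiting.
\end{proof}

\section{Warm up: computing in one coordinate}\label{app:warm}
A \emph{circuit} is a Boolean circuit made of NAND gates and \emph{tables}. A table is a gate that computes an arbitrary function $\{0,1\}^\ell\to\{0,1\}$, and its cost is $2^{\ell/2}$. The \emph{table cost} of a circuit is the sum of these costs. Its \emph{size} is the number of inputs, outputs, gates and wires. A circuit without tables is \emph{plain}. Integer arithmetic has plain circuits of polynomial size. We identify bit strings with integers $z=\sum_iz_i2^i$.

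\begin{prop}\label{prop:circuit}
The map on integers defined by a circuit of size $S$ and table cost $\Gamma$ is computed by a scalar net with weights in $\W_b$ and
\[
\poly(S)+O(\Gamma+\Gamma^2/b)
\]
blocks. The net is a succession of shifts, scalings and switches, and each switch is evaluated only on the two intervals of Lemma~\ref{lem:switch}.
\end{prop}
\begin{proof}
\emph{Step 1: plain circuits.} Let $z<2^m$, and let $c,c_0,\dots,c_{m-1}$ be nonnegative integers with sum less than $2^k$. Multiply $z$ by $2^k$ and apply $S_{2^{k+i},c_i}$ for $i=m-1,\dots,0$. Before switch $i$ the state is the integer $2^k\sum_{l\le i}z_l2^l+\sum_{l>i}c_lz_l$, which is at least $2^{k+i}$ exactly when $z_i=1$. After a final shift we have computed the \emph{linear step} $z\mapsto c+\sum c_iz_i$ in $\poly(m+k)$ blocks.

Linear steps copy, move and delete bits. The linear step $z\mapsto4z+3-z_i-z_j$ appends two bits, and the higher one is the NAND of $z_i$ and $z_j$. This proves the proposition for plain circuits.

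\emph{Step 2: scanning.} Put $b'=\max\{b,3\}$, and let $\theta_0,\dots,\theta_{J-1}\in[0,\frac14]$ be multiples of $2^{-b'}$. We claim that $O(J)$ blocks realize
\begin{equation}\label{eq:scan}
i+\varphi\ \longmapsto\ \theta_i+\varphi\qquad(i=0,\dots,J-1,\quad 0\le\varphi\le\tfrac14).
\end{equation}
Add $1$. Then, for $a=0,\dots,J-1$, apply $S_{2,2-\theta_a}$ followed by $S_{1,\theta_a}$, with $h=3$. This pair fixes $[0,\frac12]$, sends $1+\varphi$ to $\theta_a+\varphi\in[0,\frac12]$, and subtracts $1$ on $[2,\infty)$. The claim follows.

\emph{Step 3: one table.} Let $\ell\le m$ and $\tau:\{0,\dots,2^\ell-1\}\to\{0,1\}$, extended by zero. We realize
\begin{equation}\label{eq:look}
z\ \longmapsto\ z+2^m\tau(z\bmod2^\ell)\qquad(0\le z<2^m)
\end{equation}
in $\poly(m)+O(2^{\ell/2}+2^\ell/b)$ blocks. For a row length $k$ chosen below, write $z\bmod2^\ell=ik+j$ with $0\le j<k$. There are $J=\lceil2^\ell/k\rceil$ rows.

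Suppose first that $b\le4m+8$. Take $k=b'-2\ge b/3$ and $\rho_i=\sum_{l<k}\tau(ik+l)2^l$. A plain circuit and a scaling produce $i+2^{-k-2-m}z$. Apply \eqref{eq:scan} with $\theta_i=2^{-k-2}\rho_i$, and rescale to get the integer $2^m\rho_i+z$. A plain circuit selects bit $j$ of $\rho_i$ and completes \eqref{eq:look}. Since $k=O(m)$, this takes $\poly(m)+O(J)$ blocks.

Suppose now that $b>4m+8$. Take $k=\min\{\lfloor b/6\rfloor,\lceil2^{\ell/2}\rceil\}$, so that $3k+2m+4\le b$. All constants below are then multiples of $2^{-b}$. Put $\epsilon=2^{-m-2}$ and $\rho_i=\sum_{l=1}^k\tau(ik+l-1)8^{-l}$. Prepare $i+\epsilon(j+\epsilon z)$. Scan with $\theta_i=\epsilon^2\rho_i$ and divide by $\epsilon$, which gives $j+\epsilon(z+\rho_i)$. Scan with $\theta_j=\epsilon8^{-j-1}$ and divide by $\epsilon$, which gives
\[
z+w,\qquad w=\rho_i+8^{-j-1}=\sum_{l=1}^ke_l8^{-l},\quad e_l\in\{0,1,2\}.
\]
Exactly one digit $e_l$ equals $2$ if the required table entry is $1$, and none does otherwise. Also $w\le2/7$.

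Next we move $z$ below $w$. With $\eta=8^{-k}2^{-m-3}$ and $h=m$, apply $S_{2^a,\eta2^a}$ for $a=m-1,\dots,0$. The fractional part stays below $1/2$, so the result is $w+\eta z$.

Finally, for $l=1,\dots,k$, multiply by $8$ and apply $S_{2,8^{l-k-1}}$ and then $S_{1,0}$, with $h=1$. By induction, the state after round $l$ is
\[
\sum_{a>l}e_a8^{l-a}+8^{l-k}\zeta_l\ \le\ \tfrac27,\qquad
\zeta_l=2^{-m-3}z+\tfrac18\mathbf 1[e_a=2\text{ for some }a\le l]<\tfrac14.
\]
Indeed, after the multiplication in round $l$ the state lies in $e_l+[0,\frac27]$. The switches remove $e_l$, and add $8^{l-k-1}$ if $e_l=2$. Multiplying $\zeta_k$ by $2^{m+3}$ gives \eqref{eq:look}. This takes $\poly(m)+O(J+k)$ blocks, as required.

\emph{Step 4: general circuits.} Evaluate the gates in order, keeping all $O(S)$ bits. For a table, copy its inputs to the lowest positions and use \eqref{eq:look}. The bound follows from $\sum2^\ell\le\Gamma^2$.
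\end{proof}

For an array $v$ on $\{0,1\}^\ell$ and $q<\infty$, put $|v|_q=(2^{-\ell}\sum_x|v(x)|^q)^{1/q}$.

\begin{lem}[Storing an array]\label{lem:array}
Let $0<\theta<1/2$ and $H\ge1$. An integer array with entries smaller than $2^H$ in absolute value is computed by a circuit of size $\poly(\ell+H)$ and table cost at most $C_\theta2^{\ell/2}|v|_q^{q\theta}$.
\end{lem}
\begin{proof}
First let $v$ be the indicator of a set $A$. An empty set needs no table, and if $|A|>2^{\ell-1}$ one table suffices. Suppose that $|A|\le2^{a-1}$ with $1\le a\le\ell$. For a random invertible matrix $M$ over $\mathbb F_2$, call the first $a$ bits of $Mx$ the bucket of $x$, and the other bits its remainder. Two distinct points share a bucket with probability at most $2^{-a}$. So for some $M$, the set $A'$ of points of $A$ that share their bucket with another point of $A$ has size at most $|A|^22^{-a}\le2^{a-2}$.

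Membership in $A\setminus A'$ is decided with $\ell-a+1$ tables indexed by the bucket. One says whether the bucket contains a point of $A\setminus A'$. The others give the remainder of that point, which is compared with the remainder of $x$. Repeat with $A'$ and $a-1$; after $a=1$ no point is left. If $a_0$ is the least admissible starting value, then $2^{a_0}<4|A|$ and the cost is at most
\[
\sum_{a\le a_0}(\ell-a+1)2^{a/2}\le C_\theta2^{\ell/2}(|A|/2^\ell)^\theta.
\]
For general $v$, apply this to each binary digit of its positive and negative parts. Digit $i$ is nonzero on a fraction at most $2^{-iq}|v|_q^q$ of the entries, so the costs are bounded by a geometric series.
\end{proof}

\section{Extension to high dimension}\label{app:high}
\subsection{Describing the target by a circuit}
\begin{prop}\label{prop:code}
Let $d\ge1$, $f\in\B$ and $J\ge1$. Then $\|f\|_p\le C$, and there is a function $g$ on $Q$ with $\|f-g\|_p\le C2^{-Js}$ and $|g|\le2^{CJ}$ such that:
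\begin{enumerate}
\item[(a)] $g$ is a sum of $O(2^{Jd})$ terms. Each is a polynomial of degree less than $r$ in each variable, restricted to a dyadic cube of side at least $2^{-CJ}$.
\item[(b)] For some $H=O(J)$, $g$ is uniformly within $2^{-Js}$ of a function $\tilde g:Q\to\D_H$. This function is computed from the first $H$ binary digits of each coordinate by a circuit of size $\poly(J)$ and table cost $O(2^{Jd/2})$.
\end{enumerate}
Here a value $y\in\D_H$ is represented by the integer $2^H(y+2^H)$.
\end{prop}
\begin{proof}
If $q>p$, replacing $q$ by $p$ enlarges $\B$. So assume $q\le p$. We use the classical Jackson estimate \cite[Section 4]{dp}: there is a function $P_j$, polynomial of degree less than $r$ in each variable on each dyadic cube of side $2^{-j}$, with $\|f-P_j\|_q\le C\omega_r(f,2^{-j})_q$. Put $f_0=P_0$ and $f_j=P_j-P_{j-1}$. On the cube $I$ of side $2^{-j}$ with lower corner $x_I$, write
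\[
f_j(x)=\sum_\nu a_{j,\nu}(I)\,\big(2^j(x-x_I)\big)^\nu.
\]
By equivalence of norms on polynomials, $\|f_j\|_q\asymp\max_\nu|a_{j,\nu}|_q$, and likewise for $p$. Hence
\[
|a_{j,\nu}|_q\le C2^{-js},\qquad \|f_j\|_p\le C2^{-j\kappa},\qquad\kappa=s-d/q+d/p>0.
\]
Thus $f=\sum f_j$ in $L^p$ and $\|f\|_p\le C$. The levels beyond $J^*=\lceil Js/\kappa\rceil$ contribute $O(2^{-Js})$.

Since $\kappa>0$, we can choose $\gamma>d/q$ with $\gamma(1-q/p)<s$. Put
\[
\lambda_j=2^{-(s+1)(J-j)}\quad(j\le J),\qquad\lambda_j=2^{\gamma(j-J)}\quad(J<j\le J^*).
\]
Let $\delta_j$ be a power of two within a factor two of $2^{-js}\lambda_j$. Round $a_{j,\nu}/\delta_j$ toward zero to get an integer array $v_{j,\nu}$, so that $|v_{j,\nu}|_q\le C/\lambda_j$. Let $g$ be $\sum_{j\le J^*}f_j$ with $a_{j,\nu}$ replaced by $\delta_jv_{j,\nu}$.

Each rounding error is at most $\min\{\delta_j,|a_{j,\nu}(I)|\}$. The $L^p$ error at level $j$ is therefore at most
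\[
C\min\{\delta_j,\ \delta_j^{1-q/p}2^{-jsq/p}\}\le C2^{-js}\min\{\lambda_j,\lambda_j^{1-q/p}\}.
\]
This decays geometrically on both sides of $j=J$, and the sum is $O(2^{-Js})$. The array $v_{j,\nu}$ has at most $2^{jd}\min\{1,C\lambda_j^{-q}\}$ nonzero entries. Since $\gamma q>d$, this proves (a).

By Lemma~\ref{lem:array}, the array $v_{j,\nu}$ has table cost at most $C_\theta2^{jd/2}\lambda_j^{-q\theta}$. For $j\le J$ choose $\theta<1/2$ with $(s+1)q\theta<d/2$. For $j>J$ choose $\theta<1/2$ with $\gamma q\theta>d/2$. The costs again decay geometrically away from $J$, and their sum is $O(2^{Jd/2})$.

All coefficients of $g$ lie in $\D_{O(J)}$. So $g$ and its gradient are bounded by $2^{O(J)}$ on each cube of side $2^{-J^*}$. Put $\tilde g(x)=g(2^{-M}\lfloor2^Mx\rfloor)$ with $M\ge J^*$ a large multiple of $J$. Then $|g-\tilde g|\le2^{-Js}$. The value $\tilde g(x)$ is found by reading one entry of each array and doing exact arithmetic on $O(J)$ numbers of $O(J)$ bits. This proves (b).
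\end{proof}

\subsection{Reading the input without a spare coordinate}
\begin{prop}\label{prop:read}
Let $d\ge2$. Let $g:Q\to\D_H$ be computed from the first $H$ digits of each coordinate by a circuit of size at most $S$ and table cost $\Gamma$. There is a ResNet $R$ with weights in $\W_b$ and $\poly(S)+O(\Gamma+\Gamma^2/b)$ blocks that vanishes outside $Q$ and satisfies $\|g-R\|_p\le2^{-S}$.
\end{prop}
\begin{proof}
Let $M\ge H$ be a large multiple of $S$, and put $\delta=2^{-2M}$. Regard the circuit as reading $M$ digits of each coordinate, and change its value to $0$ when all these digits vanish.

\emph{The exterior.} Clip each coordinate to $[0,1]$, apply $S_{1,0}$ with $h=2M$, and clip again. This fixes $[0,1-\delta]$ and sends $\R\setminus(0,1)$ to $0$. Next subtract $\delta^{-1}[\delta-x_i]_+$ from $x_1$ for each $i\ge2$. Then subtract $\delta^{-1}[\delta-x_1]_+$ from each $x_i$ with $i\ge2$, and take positive parts. If some coordinate was $0$, the first subtractions make $x_1\le0$ and the second make every coordinate nonpositive. So the complement of $(0,1)^d$ goes to the origin, while $[\delta,1-\delta]^d$ is fixed.

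\emph{Transferring digits.} Let $\chi_t(y)=\delta^{-1}([y-t+\delta]_+-[y-t]_+)$. It equals $0$ for $y\le t-\delta$ and $1$ for $y\ge t$. Suppose that $i\ne j$, that $0\le x_j\le2^m-\delta$, and that
\begin{equation}\label{eq:gap}
0\le x_i<1,\qquad x_i\bmod2^{-M}\le2^{-M}-\delta.
\end{equation}
For $l=1,\dots,M$, perform in order
\[
x_j\leftarrow x_j+2^{m+l-1}\chi_{2^{-l}}(x_i),\qquad x_i\leftarrow x_i-2^{-l}\chi_{2^{m+l-1}}(x_j).
\]
By induction, before round $l$ the first $l-1$ digits of $x_i$ have been erased and $x_j\le2^{m+l-1}-\delta$. Hence both values of $\chi$ equal the $l$-th digit of $x_i$. The round writes this digit in position $m+l-1$ of $x_j$ and erases it from $x_i$.

\emph{Assembly.} Suppose all coordinates satisfy \eqref{eq:gap}; the origin does. For $i=2,\dots,d$, transfer $M$ digits from $x_i$ to $x_1$, with $m=(i-2)M$, and then clip $x_i$ to $0$. The first $dM$ digits of $2^{-(d-1)M}x_1$ are now the digits we need, in a fixed order. This number satisfies \eqref{eq:gap} with $dM$ and $2^{-(d-1)M}\delta$ in place of $M$ and $\delta$. Scale $x_1$ accordingly and transfer these digits to $x_2$, which becomes an integer. Run Proposition~\ref{prop:circuit} on $x_2$, convert the result to the value it represents, clip to $[-2^H,2^H]$, and output $x_2$.

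By Lemmas~\ref{lem:basic} and~\ref{lem:switch}, all steps other than the circuit take $\poly(S)$ blocks. The network vanishes outside $Q$. It equals $g$ on $Q$ outside a set of measure $O(2^{-M})$, so the error is $O(2^{H-M/p})\le2^{-S}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i) and Corollary~\ref{cor}}
\paragraph{Upper bound.} We may assume $b\le N$. Put $n=2^{Jd}$. Propositions~\ref{prop:code} and~\ref{prop:read} give error $O(n^{-s/d})$ with at most $C_1(\sqrt n+n/b)$ blocks, where $C_1\ge1$, because $\poly(J)=O(\sqrt n)$. Take the largest $J\ge1$ with $n\le Nb/(2C_1)^2$. Then there are at most $N$ blocks, and $n\asymp Nb$. If no such $J$ exists, then $Nb$ is bounded and $R=0$ suffices.

\paragraph{Lower bound.} Fix a smooth $\psi$ supported in $(0,1)^d$ and equal to $1$ on $Q'=[\frac14,\frac34]^d$. Let $n=k^d$. For signs $\sigma_a=\pm1$ indexed by $a\in\{0,\dots,k-1\}^d$, put
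\[
f_\sigma(x)=c_0k^{-s}\sum_a\sigma_a\psi(kx-a).
\]
We have $\omega_r(f_\sigma,t)_\infty\le Cc_0k^{-s}\min\{1,(kt)^r\}$, so $f_\sigma\in\B$ for small $c_0$.

Suppose that every $f_\sigma$ is within $2^{-d-3}c_0k^{-s}$ in $L^1(Q)$ of an admissible network $R_\sigma$. For $y\in Q'$, count the indices $a$ for which $R_\sigma((a+y)/k)$ does not have sign $\sigma_a$. The average of this count over $y$ is at most $n/8$. So there is a $y$ for which the count is at most $n/4$ for at least half of all $\sigma$. A Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ points. The networks therefore produce at least $\frac12e^{n/8}$ sign patterns on $n$ points.

For finite $b$ there are only $2^{O(Nb)}$ networks, so $n=O(Nb)$. Next, a class with $u$ real parameters whose membership test takes $t$ arithmetic operations and comparisons has VC dimension $O(ut)$ \cite[Theorem 2.3]{gj}. Ours thus has VC dimension at most $V=CN^2$, for every $b$. If $n\ge V$, the Sauer--Shelah lemma gives $\frac12e^{n/8}\le(en/V)^V$. So $n=O(N^2)$. Choosing $k^d$ of the order of a large multiple of $N\min\{b,N\}$ gives a contradiction, and the lower bound follows. \qed

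\paragraph{Proof of Corollary~\ref{cor}.} By \cite{js} there is $g$ with $\|f-g\|_p+t^r|g|_{W^{r,p}}\le C\omega_r(f,t)_p$. For a power of two $A\asymp1+t^{-r}\omega_r(f,t)_p$, the function $g/A$ lies in the ball $\B$ with $s=r$ and $q=p$. Approximate it within $Ct^r$ by $\lfloor N/2\rfloor$ blocks. Multiplying the state by $A$ takes $O(\log N)$ more blocks. This proves the bound for large $N$, and $R=0$ handles bounded $N$. For $f\in L^p(\R^d)$, truncate to a large cube, and shift and rescale by Lemma~\ref{lem:basic}. \qed

\section{The one-dimensional case}\label{app:one}
In this appendix $d=1$, the weights are real, and $E_N=E_{N,\infty}$. Let $\Phi_t$ be the composition of the first $t$ blocks. Let $\beta_t$ be the breakpoint of block $t$, chosen arbitrarily if that block is affine.

\subsection{Smoothness at least one}\label{app:smooth}
Let $\sigma_m(f)$ be the distance in $L^p[0,1]$ from $f$ to the piecewise affine functions with at most $m$ pieces, not necessarily continuous.

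\begin{prop}\label{prop:spline}
Every $f\in L^p[0,1]$ satisfies $E_{4m+13}(f)\le\sigma_m(f)$. Every nondecreasing $f:[0,1]\to\R$ satisfies $\sigma_{6N+18}(f)\le8\|f-R\|_{L^p[0,1]}$ for every ResNet $R$ with $N$ blocks.
\end{prop}
\begin{proof}
Let $g$ have $m$ affine pieces, and shrink each piece slightly. Clip the input to $[0,1]$. Apply the move that equals $g$ on the shrunken pieces and sends $0$ and $1$ to $0$. Then clip to $[-\|g\|_\infty,\|g\|_\infty]$. By Lemma~\ref{lem:move} this takes $4m+13$ blocks, and the error can be made arbitrarily small.

For the second claim, let $Y$ consist of $R(0),R(1),f(0),f(1)$ and, for each $t$, the output that results when block $t$ receives the input $\beta_t$. Then $|Y|\le N+4$, and $R$ is affine near every $x$ with $R(x)\notin Y$. Let $y<y'$ be consecutive points of $Y$. On each component of $\{x\in[0,1]:y<R(x)<y'\}$, the function $R$ is affine and runs through all of $(y,y')$. Call these components \emph{crossings}.

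We may assume that $f$ is not constant. Partition $[0,1]$ into at most $2N+6$ intervals $I$, on each of which $f$ stays in one half of some $[y,y']$. By symmetry consider the lower half, and put $h=y'-y$. At most two crossings meet $I$ without lying in it. Set $g=R$ on these, and $g=y$ on the rest of $I$. This makes at most three pieces. Outside all crossings, $|f-y|\le|f-R|$. On a crossing $K\subset I$, we have $|f-y|\le h/2$ everywhere and $|f-R|\ge h/4$ on a quarter of $K$. Hence $\int_K|f-g|^p\le4\cdot2^p\int_K|f-R|^p$. Summing gives the claim.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}(ii) for $s\ge1$.} If $1\le s<2$, Proposition~\ref{prop:code}(a) gives $\sigma_m(f)=O(m^{-s})$. If $s>2$, then $\B$ is bounded in $W^{2,1}$ by the standard embedding. Split $[0,1]$ into at most $2m$ intervals, each of length at most $1/m$ and carrying at most a fraction $1/m$ of $\int|f''|$. Linear interpolation then has error $O(m^{-2})$. If $s=2$, then $\B$ lies in a multiple of the ball of any smaller smoothness. Proposition~\ref{prop:spline} now gives the upper bounds.

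For the lower bounds we use Proposition~\ref{prop:spline} with $p=1$. On an interval of length $l$,
\begin{equation}\label{eq:square}
\inf_{A\text{ affine}}\int|x^2-A(x)|\,dx=l^3/16.
\end{equation}
So $\sigma_m(x^2)\ge1/(16m^2)$, which settles $s\ge2$. For $1\le s<2$, take $k=2m$ and
\[
f(x)=c\Big(x+\frac{\sin2\pi kx}{2\pi k^s}\Big).
\]
This function is nondecreasing, and it lies in $\B$ for small $c$. A function with $m$ affine pieces is affine on at least $m$ periods of the sine, and each of them contributes an error of order $k^{-s-1}$. So $\sigma_m(f)\ge c'm^{-s}$. \qed

\subsection{Smoothness below one: the construction}
We first show that a table can be evaluated in the exponent of the state.

\begin{lem}\label{lem:exp}
Let $\tau:\{0,\dots,D-1\}\to\{0,\dots,2^h-1\}$ with $D\le2^h$, and let $0<\delta<1$. There is $\epsilon>0$ such that, for all sufficiently large $\Lambda$, a sequence of $\sqrt D\poly(h)$ moves of order at most two sends
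\[
2^{-\Lambda e}u\ \longmapsto\ 2^{-\epsilon\Lambda\tau(e)}u\qquad(e=0,\dots,D-1,\quad\delta\le u\le2).
\]
\end{lem}
\begin{proof}
Compute $\tau$ with $h$ tables, and apply Proposition~\ref{prop:circuit} with $b$ large. Divide each intermediate value by the product of the scalings made so far. This leaves a sequence of maps $y\mapsto y+c$ and $y\mapsto y+c\mathbf 1[y>t]$ that sends $e$ to $\epsilon\tau(e)$, for some $\epsilon>0$. The thresholds can be chosen to avoid the finitely many values that occur. So the sequence also sends $e+\xi$ to $\epsilon\tau(e)+\xi$ for all small $|\xi|$. Conjugate by $y\mapsto2^{-\Lambda y}$, with $\xi=-(\log u)/\Lambda$. Translations become multiplications, so each map becomes a move of order at most two.
\end{proof}

The \emph{type} of a step of a step function is the pair formed by its length and its value.

\begin{prop}\label{prop:steps}
Let $g$ be a step function on $[0,1]$ with $n\ge2$ steps of at most $W\le n$ types. Then $E_N(g)=0$ for some $N\le(n^{2/3}+\sqrt{nW})\poly(\log n)$.
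\end{prop}
\begin{proof}
Put $P=\lceil\max\{n^{2/3},\sqrt{nW}\}\rceil$, $K=\lceil n/P\rceil$, $m=\lceil\sqrt P\rceil$ and $D=m(W+m+1)+1$. Group the steps into at most $P$ \emph{runs}, each of at most $K$ consecutive steps. Let $\delta$ be less than a quarter of the shortest step length. We follow only the inputs at distance at least $2\delta$ from all endpoints of steps. As before, we first clip to $[0,1]$, send $0$ and $1$ to the value $0$, and clip at the end. The number of blocks will not depend on $\delta$, so it suffices to be exact on the inputs we follow.

Each point is \emph{active}, \emph{set aside} or \emph{finished}. We keep these three groups in regions of the line that are far apart, and give positions relative to an origin in each region. Leaving the other groups fixed raises the order of a move by at most two.

There are $K$ rounds. Before round $k$, we require the following.
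\begin{enumerate}
\item[C1.] An input $x$ in the first $k-1$ steps of its run is finished, at position $g(x)$.
\item[C2.] Any other input $x$ is active, at position $2^{-\Lambda_ke}u$. The integer $e\in[0,D)$ identifies its run. The number $u$ is within $(k-1)\delta/K$ of the distance from $x$ to the left end of the $k$-th step of the run.
\end{enumerate}
In particular $\delta\le u\le2$. One move of order at most $P+2$ establishes this for $k=1$.

In round $k$, place the unfinished runs in distinct cells $(i,j)$ of an array, with $1\le i\le m$ and $1\le j\le m'$. Do this so that all runs in column $j$ have a $k$-th step of the same type $(l_j,v_j)$. Each type leaves at most one column incomplete, so $m'\le W+m$ columns suffice. By Lemma~\ref{lem:exp}, change the positions to
\[
\mu^{\,imm'+ij}u,\qquad\text{where }\mu=2^{-\Lambda_{k+1}},\quad\Lambda_{k+1}=\epsilon_k\Lambda_k.
\]
The tables, and hence the $\epsilon_k$, do not depend on $\Lambda_1$. We take $\Lambda_1$ so large that in every round the lemma applies and $\mu\le\delta/(8K)$.

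Define $a_{i,m'+1}=0$ and $a_{i,c}=\mu^i(l_c+a_{i,c+1})$, so that $0\le a_{i,c}\le2\mu$. Since $1\le ij\le mm'$ and $2\mu<\delta$, different rows lie in disjoint intervals. One move of order $m$ therefore changes the positions to $a_{i,1}-\mu^{ij}u$.

We now treat the columns $c=1,\dots,m'$ in turn. When we reach column $c$, the active points are those with $j\ge c$, and they are at
\begin{equation}\label{eq:stack}
a_{i,c}-\mu^{i(j-c+1)}u=\mu^iw,\qquad w=l_c+a_{i,c+1}-\mu^{i(j-c)}u.
\end{equation}
There are three cases.
\begin{itemize}
\item If $j=c$ and $x$ lies beyond the $k$-th step, then $u\ge l_c+\delta$, so $w\le-3\delta/4$.
\item If $j=c$ and $x$ lies in the $k$-th step, then $\delta\le u\le l_c-\delta$, so $\delta\le w\le l_c-3\delta/4$.
\item If $j>c$, then $|w-l_c|\le2\mu\le\delta/4$.
\end{itemize}
One move sets aside the negative points, at positions $\mu^{i+mc}|w|$. The remaining points have $\delta\le w\le2$. We remove their factor $\mu^i$ one binary digit of $i$ at a time, starting with the highest. At digit $a$, the points whose current exponent is at least $2^a$ are at most $2\mu^{2^a}$, and the others are at least $\delta\mu^{2^a-1}$. So one move multiplies the first group by $\mu^{-2^a}$.

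After $O(\log n)$ such moves, every active point is at $w$. One more move finishes the points of the second case at $v_c$, and subtracts $l_c$ from those of the third case. This gives \eqref{eq:stack} for $c+1$.

After the last column, make the points that were set aside active again. They satisfy C2 with $e=i+mj$ and the new value $u-l_j-a_{i,j+1}$ of $u$, because $a_{i,j+1}\le\delta/K$.

By Lemma~\ref{lem:move}, a round takes $(\sqrt D+m+m')\poly(\log n)=(W+\sqrt P)\poly(\log n)$ blocks. Finally, $K(W+\sqrt P)=O(P)$ by the choice of $P$.
\end{proof}

\paragraph{Upper bound for $s<1$.} Let $f\in\B$, $n=2^J$ and $\epsilon=n^{-s}$. Now $r=1$, so the function $g$ of Proposition~\ref{prop:code} is a step function with $O(n)$ jumps, all in $\D_{O(J)}$. Splitting its steps into dyadic intervals gives $O(n\log n)$ steps with $O(\log n)$ different lengths. Round its values toward zero to the set $\{0\}\cup\{\pm\epsilon(1+\epsilon)^i:i\ge0\}$. This changes $g$ by at most $\epsilon(1+|g|)$ and leaves $O(n^s\log n)$ values. Proposition~\ref{prop:steps} thus gives error $O(n^{-s})$ with $(n^{2/3}+n^{(1+s)/2})\poly(\log n)$ blocks. Since $\alpha(s)=s\min\{3/2,\,2/(1+s)\}$, we get
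\[
\E(N,\infty)\le N^{-\alpha(s)}\poly(\log N).
\]

\subsection{Smoothness below one: the lower bound}
We use a pattern in which no long interval resembles another.

\begin{lem}\label{lem:rigid}
There is a constant $C_0$ with the following property. For $n\ge2$ and $\ell=C_0(\log n)/n$, there is $\zeta:[0,1]\to\{0,1\}$, constant on each of $n$ equal cells, such that $\zeta\ne\zeta\circ A$ on at least a quarter of $I$ whenever $A:I\to I'$ is an affine bijection between nonoverlapping subintervals of lengths at least $\ell/4$.
\end{lem}
\begin{proof}
Rescale the cells to length $1$, and choose their values independently and uniformly. Fix $A:I\to I'$ with both lengths at least $L\ge12$. At most one cell overlaps both intervals, so the expected fraction of disagreement is at least $\frac12(1-\frac1L)\ge\frac13+\frac18$. Changing cell $k$ changes this fraction by at most some $c_k\le2/L$, with $\sum c_k\le2$. By McDiarmid's inequality, the fraction is below $1/3$ with probability at most $e^{-L/128}$.

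For $L$ a large multiple of $\log n$, a union bound covers all $O(n^4)$ choices with endpoints in $\frac1{100}\Z$. Shrink general intervals to such endpoints. Corresponding points move by at most $1/100$, so in each interval a fraction at most $1/40$ of them change cell. Finally, $\frac13-\frac1{20}>\frac14$.
\end{proof}

\begin{prop}\label{prop:count}
Let $W\le1/\ell$ be a positive integer and $G(x)=2\lfloor Wx\rfloor+\zeta(x)$. Let $R$ have $N\ge2$ blocks, and suppose that $Z=\{x\in[0,1]:|R(x)-G(x)|\ge\frac12\}$ has measure at most $1/320$. Then
\begin{enumerate}
\item[(a)] $1/\ell\le CN^{3/2}\log(nN)$ if $W=1$;
\item[(b)] $\sqrt{W/\ell}\le2^{C\sqrt{\log N}}(W+N)$ in general.
\end{enumerate}
\end{prop}
\begin{proof}
Call $x$ \emph{good} if $Z$ fills at most $1/40$ of every subinterval of $[0,1]$ that contains $x$. By the one-dimensional maximal inequality, the other points have measure at most $2\cdot40|Z|\le1/4$.

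The \emph{pieces} at time $0$ are the $W$ \emph{windows} $[w/W,(w+1)/W]$, whose endpoints get the label $0$. At time $t$, a piece on which $\Phi_{t-1}$ is not constant and takes the value $\beta_t$ at an interior point is split at that point, which gets the label $t$. Thus $\Phi_t$ is affine on every piece at time $t$. All points with a given label $a\ge1$ have the same image $y_t(a)$ under $\Phi_t$, for every $t\ge a$. A piece is \emph{live} if it has length at least $\ell$ and contains a good point. Ancestors of live pieces are live. We need three facts.

\medskip\noindent\emph{F1. The function $R$ is not affine on any live piece.} In window $w$, the function $G$ takes the values $2w$ and $2w+1$. An affine $R$ stays on one side of $2w+\frac12$ on one half of the piece, so $G$ is constant on that half outside $Z$. Its two quarters then agree under translation except on a fraction $4/40$. This contradicts Lemma~\ref{lem:rigid}. In particular, images of live pieces have positive length, and no piece is live at time $N$.

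\medskip\noindent\emph{F2. Given $t$, $y$ and $\lambda>0$, at most two live pieces at time $t$ have an image under $\Phi_t$ that contains $y$ and has length in $[\lambda,2\lambda)$.} Among three such images, two extend at least $\lambda/2$ to the same side of $y$. They share an interval that is at least a quarter of each. Its two preimages are related by an affine bijection $A$ with $R=R\circ A$. If $\zeta(x)\ne\zeta(Ax)$, then $G(x)\ne G(Ax)$, so $x$ or $Ax$ lies in $Z$. This happens on a fraction at most $8/40$, which again contradicts Lemma~\ref{lem:rigid}.

\medskip\noindent\emph{F3. Given $t$ and a set $Y$ of $m$ points, $O(m\log m)$ live pieces at time $t$ have an image with both endpoints in $Y$.} Assign to each image the longest gap of $Y$ inside it. The image is at most $m$ times as long as this gap. By F2, each gap is assigned $O(\log m)$ times.

\medskip\noindent\emph{Proof of (a).} A \emph{scrap} is a piece shorter than $\ell$ that is produced by splitting a live piece. Scraps do not overlap, and by F1 they cover the good points. There are at most $2N/\ell$ of them, so those shorter than $\theta=\ell/(8N)$ have total length at most $1/4$. Hence at least $1/(2\ell)$ scraps have length at least $\theta$. We count these.

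Divide time into $O(\sqrt N)$ periods $(t_0,t_1]$ of length at most $\lceil\sqrt N\rceil$. A scrap produced at time $t\in(t_0,t_1]$ has endpoint labels $t$ and $a<t$. If $a\le t_0$, it shares an endpoint with its live ancestor at time $t_0$. By F3 there are $O(N\log N)$ such ancestors, and each has at most two such scraps.

If $a>t_0$, put $\lambda=|y_{t-1}(a)-\beta_t|>0$. This is the length of the image of the scrap under $\Phi_{t-1}$. The image of its parent contains $\beta_t$ and has length in $[\lambda,\lambda/\theta]$. By F2 there are $O(\log(1/\theta))$ such parents for each of the $O(N)$ pairs $(a,t)$ in the period. So each period produces $O(N\log(nN))$ of our scraps, which proves (a).

\medskip\noindent\emph{Proof of (b).} Add trivial blocks so that $N=2^{k^2}$, and put $B=2^k$. This increases $N$ by a factor $2^{O(\sqrt{\log N})}$. For a period $T=(t_0,t_1]$, let $Y_T=\{y_{t_1}(a):a\in T\}$. Call a piece at time $t_1$ \emph{inner} for $T$ if both its labels are in $T$. Each piece at time $t_0$ contains at most two pieces at time $t_1$ that are not inner.

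We first bound the number of live pieces in one window. Consider the periods in $(0,N]$ for which, for some $1\le j\le k$, the time $t_0$ is a multiple of $B^j$ and $t_1-t_0\in\{1,\dots,B-1\}\cdot B^{j-1}$. Their total length is at most $kBN$. Let $I_w$ be the number of live inner pieces in window $w$, summed over these periods. By F3,
\[
\sum_wI_w\le CkBN\log N.
\]
Writing $t<N$ in base $B$ splits $(0,t]$ into at most $k$ of these periods. During each of them, the number of live pieces in the window at most doubles, apart from the inner ones. So window $w$ never has more than $2^k(1+I_w)$ live pieces.

We next bound how often good points can leave the live pieces. For any period $T$, write $R=\Psi\circ\Phi_{t_1}$, and put $V_w=(2w-\frac12,2w+\frac32)$. Say that window $w$ \emph{owns} a point $y\in Y_T$ if $\Psi(y)\in V_w$. Say that it owns a gap of $Y_T$ if $\Psi\in V_w$ on more than half of that gap. Call $T$ \emph{busy} for $w$ if $w$ owns a point or a gap. The sets $V_w$ are disjoint, so $T$ is busy for at most $2|T|$ windows. If $A_w$ is the number of dyadic periods that are busy for $w$, then
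\[
\sum_wA_w\le2N(1+\log N).
\]
An inner piece is mapped affinely onto a point of $Y_T$ or onto a union of gaps. If it lies in window $w$ and $T$ is not busy for $w$, then at least half of it lies in $Z$. So it contains no good point.

Bisect $(0,N]$ repeatedly, stopping at periods that are not busy for $w$ or have length one. The latter have no inner pieces. This gives at most $1+A_w$ periods. A good point of the window that leaves the live pieces during one of them ends in a piece that is shorter than $\ell$ and is not inner. There are at most two such pieces for each piece that was live at the start of the period. Every good point starts in a live piece and, by F1, eventually leaves. So the measure $m_w$ of the good points in window $w$ satisfies
\[
m_w\le2^{k+1}\ell\,(1+I_w)(1+A_w).
\]
Also $m_w\le1/W$. Therefore
\[
\frac34\le\sum_w\sqrt{m_w/W}\le\sqrt{2^{k+1}\ell/W}\ \sum_w(1+I_w+A_w),
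\]
and (b) follows.
\end{proof}

\paragraph{End of the proof of Theorem~\ref{thm:main}(ii).} Let $s<1$ and $W\le n^s$, so that $W\le1/\ell$ for large $n$. Extend $G$ by its last value beyond $1$. Put $\eta=1/2560$ and $h=cn^{-s}$, and let $f(x)$ be $h$ times the average of $G$ over $[x,x+\eta/n]$. Then $|f|\le3c$ and
\[
|f(x+t)-f(x)|\le h\min\{Cnt,\ 3+2Wt\}\le Cc\,t^s\qquad(0<t\le1).
\]
So $f\in\B$ for small $c$. The total variation of $G$ is at most $3n$, which gives $\|f/h-G\|_1\le3\eta$.

If $\|f-R\|_{L^1[0,1]}\le\eta h$, then $|R/h-G|\ge\frac12$ only on a set of measure at most $8\eta=1/320$. Proposition~\ref{prop:count} then applies to $R/h$. Fix $\epsilon>0$ and let $N$ be large. The choice $W=1$, $n=\lceil N^{3/2+\epsilon}\rceil$ contradicts (a). The choice $W=\lfloor n^s\rfloor$, $n=\lceil N^{2/(1+s)+\epsilon}\rceil$ contradicts (b), because $s<(1+s)/2$. For both choices we conclude that $\E(N,\infty)\ge\eta cn^{-s}$. Hence $\E(N,\infty)\ge N^{-\alpha(s)-o(1)}$. \qed

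\section{Proof of Proposition~\ref{prop:fc}}\label{app:fc}
Number the hidden neurons layer by layer. Let $P_k\subset Q$ be the set where neuron $k$ is the first one with nonpositive input, and let $P_0$ be the set where there is none. The input of a layer is affine in $x$ as long as all earlier layers are fully active. So these at most $dN+1$ sets are convex, and they partition $Q$.

On $P_0$, the function $F$ is affine. On $P_k$ with $k\ge1$, neuron $k$ outputs zero, and the at most $d-1$ other neurons of its layer have affine inputs. Choose a unit vector along which all these inputs are constant. Then $F$ is constant on every chord of $P_k$ in that direction.

Each set $P_k$ thus has a direction along which $F$ is affine. By \eqref{eq:square}, a chord of length $l$ in that direction contributes an error of at least $l^3/16$. Every orthogonal projection of $Q$ to a hyperplane has measure at most $\sqrt d$. By H\"older's inequality, the error on $P_k$ is therefore at least $|P_k|^3/(16d)$. Since $\sum_k|P_k|=1$, we have $\sum_k|P_k|^3\ge(dN+1)^{-2}$. \qed

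\end{document}
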